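\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\operatorname{cap}}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Nearly tight bounds for online staged box packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online packing of oriented $d$-dimensional boxes into unit cubes, where the position of a box is fixed when it arrives. A packing is staged if it is a guillotine packing in which, for every box and every direction, all cuts except at most one produce unit fractions of the length being cut. This includes shelf packings and $d$-stage packings. We prove that the optimal asymptotic competitive ratio with respect to the best staged packing is between $(3/2)^{d-1}$ and $13d\cdot(3/2)^d$. Its growth per dimension is therefore exactly $3/2$, which is below both the Harmonic constant $1.691$ and the optimal ratio in one dimension.
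\end{abstract}

\section{Introduction}

In bin packing, numbers from $(0,1]$ have to be divided among as few bins as possible, so that the sum in each bin is at most $1$. An online algorithm must choose a bin for each number without seeing the later ones, and it cannot revise its choices.

Box packing is the geometric version of this problem in dimension $d\geq 2$, and the case $d=2$ is rectangle packing. An item $u$ is an axis parallel box with sides $x_1(u),\ldots,x_d(u)\in(0,1]$, and a bin is a copy of $[0,1]^d$. Items may not be rotated, and items in one bin must have disjoint interiors. Throughout this paper, an online algorithm fixes both the bin and the position of an item when the item arrives.

We write $A(I)$ for the number of bins that algorithm $A$ uses on input $I$, or for its expectation if $A$ is randomized. We write $OPT(I)$ for the smallest possible number of bins. The asymptotic competitive ratio of $A$ with respect to a benchmark $B$ is
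$$\lim_{N\to\infty}\ \sup_I\left\{\frac{A(I)}{B(I)}\ \bigg|\ B(I)\geq N\right\},$$
where $d$ is fixed. When no benchmark is named, $B=OPT$.

In one dimension, the best ratio of a deterministic algorithm is between $1.54278$ and $1.57829$ \cite{BBDELlb,BBDELub}. A slightly smaller upper bound was reported recently \cite{Martin}. Algorithms with a bounded number of open bins can approach, but not beat, the Harmonic constant $h_\infty=1+\frac12+\frac16+\frac1{42}+\cdots\approx1.691$ \cite{LeeLee}.

For rectangles, algorithms were given in \cite{CR,CvV,SvS,Han}, the last of which has ratio $2.5545$. A series of lower bounds \cite{Galambos,GvV,vanVliet,Blitz} led to the bound of Epstein \cite{Epstein}, which is above $1.91$. For general $d$, Csirik and van Vliet \cite{CvV} obtained the ratio $h_\infty^d$, and showed that bounded space algorithms cannot do better. Epstein and van Stee \cite{EvS} matched this ratio with bounded space. We are not aware of a published algorithm with a smaller exponential base, or of a published lower bound for general algorithms that tends to infinity with $d$. The question behind this line of work is how much each additional dimension costs an online algorithm.

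We answer this question for staged packings, which are defined as follows. A {\it cut in direction $i$} replaces a box by non-overlapping sub-boxes, called {\it parts}, that differ from it only along axis $i$. Any leftover is discarded. The cut is {\it divisible} if the length of each part along this axis is the old length divided by an integer, which may depend on the part. A packing is {\it staged} if every bin can be cut repeatedly so that the following two conditions hold. First, every item ends up alone in a final part, which it need not fill. Second, for every item and every direction, at most one of the cuts in this direction that lead to the item is not divisible. Let $OPT_{st}(I)$ be the smallest number of bins in a staged packing of $I$.

The classical {\it $d$-stage packings} \cite{GG,Caprara} are the special case where one cuts once in direction $1$, then cuts each part once in direction $2$, and so on. For $d=2$ these are shelf packings, and all the offline solutions in \cite{Epstein} are of this form. Such packings are already hard for Harmonic algorithms. Indeed, take one box for every choice of $d$ sides from an initial segment of $\frac12+\eps,\frac13+\eps,\frac17+\eps,\frac1{43}+\eps,\ldots$, where $\eps$ is sufficiently small. These boxes have a $d$-stage packing into one bin. If many copies of them are given and each size is packed separately, the cost per copy approaches $h_\infty^d$ as the segment grows.

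Our main result is a deterministic online algorithm whose asymptotic competitive ratio with respect to $OPT_{st}$ is at most $13d\cdot(3/2)^d$. It accepts all inputs, and its own packings are staged, although they are not in general $d$-stage packings. The bound is below $h_\infty^d$ for $d\geq55$. Since $3/2<1.54278$, it is also exponentially smaller than any product of $d$ ratios of deterministic one-dimensional online algorithms. We complement it with a lower bound of $(3/2)^{d-1}$. The lower bound holds for randomized algorithms that may use arbitrary packings, even if they are compared only with $d$-stage packings. The two bounds differ by a factor of $O(d)$.

The upper bound extends to packings that are close to staged. Let a {\it step} replace a box by any finite set of non-overlapping axis parallel sub-boxes, again called parts. The step {\it uses} direction $i$ if, for some new part, the ratio between the old and the new length along axis $i$ is not an integer. Direction $i$ is {\it regular} for an item if at most one of the steps leading to its final part uses $i$, and this step, if it exists, is a cut in direction $i$. Let $OPT_r(I)$ be the smallest number of bins in a packing that can be produced by steps so that every item has at most $r$ irregular directions. Then
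$$OPT=OPT_d\leq OPT_{d-1}\leq\cdots\leq OPT_0\leq OPT_{st}.$$
Our algorithm has ratio at most $2^r\cdot13d\cdot(3/2)^d$ with respect to $OPT_r$, for all $r$ at once. Hence the base remains $3/2$ for $r=o(d)$.

We do not determine the growth rate with respect to $OPT$ itself. Our lower bound applies to that benchmark. Our algorithm shows that any proof of a larger base must use offline packings with $\Omega(d)$ irregular directions, however adaptive its inputs are. The results concern large $d$, and they do not improve the known constants for rectangles. Also, unlike the bound of \cite{Epstein}, our lower bound is not claimed for algorithms that may postpone the choice of positions inside a bin.

We now compare our methods with earlier ones. Reserving space in fixed proportions of the bins goes back to the refinements of Harmonic \cite{LeeLee,Ramanan,Seiden}, and reserved spaces of size $\frac23$ lead to the ratio $\frac32$ in one dimension when advice is available \cite{Boyar}. Multidimensional algorithms are usually analyzed by giving each side a weight and multiplying the weights \cite{CvV,SvS,EvS,Han,Caprara}; see also \cite{FS}. We replace the weight of a side by a share in a fixed stock of one-dimensional slots. The stock is cut from $\frac32$ bins, and it can hold, fractionally, every set of lengths that fits into one bin. The share of a length depends on the other lengths in the set, so it is not known online. We therefore take the $d$th power of the stock first, and only then solve a single online assignment problem. This is load balancing on $7^d$ unrelated machines, and the greedy rule of Awerbuch et al.\ \cite{Awerbuch} loses a factor of $O(d)$ on it. In this way the online assignment costs one polynomial factor in total, and not a constant factor in every dimension.

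The lower bound uses pairs of sides whose sum is very close to $1$. Such pairs are a known obstacle for algorithms that round sizes \cite{Ramanan,BK}. We choose them by repeatedly halving an interval, as in the adaptive constructions of Balogh et al.\ \cite{BBDELvar}, except that the halves are selected at random. In one direction the items are thin, and they become much thicker from batch to batch. This allows a small fraction of the items to block the space next to almost all the others.

\section{Upper bound}

The algorithm is built from four {\it splits} of the unit interval into {\it slots}, listed in Table \ref{tab}. Split $0$ has a single slot, the {\it unit slot}. For $j=1,2,3$, split $j$ has a {\it long slot} of length $b_j$ and a {\it short slot} of length $1-b_j$. We also set $b_0=\frac12$. Split $j$ has {\it mass} $q_j$, and the four masses sum to $\frac32$. Let $m_t=\sum_{j>t}q_j$. The last two columns of the table show that
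\begin{equation}\label{eq:bm}
1-b_t\leq\frac{1+m_t}3\qquad\mbox{for } t=0,1,2,3.
\end{equation}

\begin{table}[h!]
\renewcommand{\arraystretch}{1.3}
$$
\begin{array}{||c|c|c|c|c|c|c||}
\hline\hline
\mbox{split } j&\mbox{slot lengths}&\mbox{mass } q_j&b_j&m_j&1-b_j&(1+m_j)/3\\
\hline
0&1&1&1/2&1/2&1/2&1/2\\
\hline
1&5/9,\ \ 4/9&3/20&5/9&7/20&4/9&9/20\\
\hline
2&11/18,\ \ 7/18&3/20&11/18&1/5&7/18&2/5\\
\hline
3&2/3,\ \ 1/3&1/5&2/3&0&1/3&1/3\\
\hline\hline
\end{array}
$$
\caption{\label{tab} The four splits and the constants derived from them.}
\end{table}

Let $\Sigma$ be the set of the seven slot lengths. For $s\in\Sigma$, let $\lambda(s)$ be the mass of the split that contains $s$. A {\it grid} is a choice of one split for each direction, and it divides a bin into {\it cells}. A {\it cell type} is a vector $c\in\Sigma^d$ of side lengths. There are $4^d$ grids and $7^d$ cell types. Every cell type appears in exactly one grid, and it appears there exactly once. For a cell type $c$ and an item $u$, let
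$$\Lambda(c)=\prod_{i=1}^d\lambda(c_i)\qquad\mbox{and}\qquad n(u,c)=\prod_{i=1}^d\left\lfloor\frac{c_i}{x_i(u)}\right\rfloor .$$
All cell types of one grid have the same value of $\Lambda$, and the sum of these values over the grids is $(3/2)^d$.

Cells of one type are filled by the following subroutine. It is a version of the multidimensional Harmonic method \cite{CvV,EvS}, and we include a proof of the form that we need.

\begin{lemma}\label{lem:sub}
There is an online algorithm that packs any sequence $J$ of items into at most
$$1.65\sum_{u\in J}\ \prod_{i=1}^d\frac1{\lfloor1/x_i(u)\rfloor}+C$$
unit cubes, where $C$ depends only on $d$. Its packings are produced by divisible cuts.
\end{lemma}
\begin{proof}
Let $M=4d+1$. Let $G$ be the set of integers obtained from $1$ by repeatedly applying $g\mapsto g+\max\{1,\lfloor g/M\rfloor\}$. This sequence eventually grows geometrically, so $S=\sum_{g\in G}1/g$ is finite. Round each side $x$ up to $1/g$, where $g$ is the largest element of $G$ with $g\leq\lfloor1/x\rfloor$. Then $\lfloor 1/x\rfloor\leq(1+\frac1M)g$. The rounded sides are divided into $M$ classes. Each value $1/g$ with $g<M$ is a class by itself, and all values up to $1/M$ form one class.

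A {\it container of level $i$} is a box with sides $(z_1,\ldots,z_i,1,\ldots,1)$, where $z_1,\ldots,z_i$ are rounded sides. Containers of level $0$ are unit cubes, and each rounded item is a container of level $d$. For every $1\leq i\leq d$, every $(z_1,\ldots,z_{i-1})$ and every class, we keep at most one active container of level $i-1$ with these first $i-1$ sides. A container of level $i$ is placed by stacking it, along axis $i$, inside the active container for its first $i-1$ sides and for the class of $z_i$. If that container has no room for it, that container is closed. Whenever the required active container is missing, a new one is first placed by the same rule, or a new cube is opened if $i=1$. The cuts that separate the containers are divisible.

Let $V_i$ be the total volume of the containers of level $i$. Every closed container is filled to a fraction of at least $1-\frac1M$. The active containers of level $i-1$ have total volume at most $MS^{i-1}$. Hence $V_{i-1}\leq V_i/(1-\frac1M)+MS^{i-1}$. The number of cubes is $V_0$, and $V_d$ is at most $(1+\frac1M)^d$ times the sum in the statement. The claim follows from $\left(\frac{M+1}{M-1}\right)^d=(1+\frac1{2d})^d<\sqrt e<1.65$.
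\end{proof}

We now define our algorithm, which we denote by $ALG$. A cell type $c$ is {\it feasible} for an item $u$ if $n(u,c)>0$, and in this case the {\it weight} of $u$ on $c$ is
$$w(u,c)=\frac1{\Lambda(c)\,n(u,c)} .$$
The type $(1,\ldots,1)$ is always feasible, with weight at most $1$. The {\it load} $L_c$ is the sum of $w(u,c)$ over the items $u$ assigned to $c$. An arriving item is treated as follows.

\begin{enumerate}
\item It is assigned to a feasible type $c$ for which the resulting value of $\sum_{c'\in\Sigma^d}L_{c'}^{2d}$ is smallest.
\item It is packed into a cell of type $c$ by a copy of the subroutine that serves only this type. This copy divides all lengths along axis $i$ by $c_i$, so the cells act as its unit cubes.
\item When this copy asks for its $k$th cell, it receives the cell of type $c$ in the $k$th bin of the grid containing $c$. This bin is opened if it does not exist yet.
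\end{enumerate}

From now on, $L_c$ denotes the load at the end of the input $I$.

\begin{lemma}\label{lem:cost}
The packing of $ALG$ is staged, and $ALG(I)\leq1.65\cdot(3/2)^d\max_cL_c+4^dC$.
\end{lemma}
\begin{proof}
Each cell is reached by one cut in every direction, and all later cuts are divisible. By Lemma \ref{lem:sub}, at most $1.65\,\Lambda(c)L_c+C$ cells of type $c$ are requested. The number of bins of a grid is the largest number of requests made for one of its cell types. Summing over the grids gives the bound.
\end{proof}

It remains to bound the loads, and we start in one dimension. A {\it supply} is a function $\mu:\Sigma\to[0,\infty)$, where $\mu(s)$ is viewed as a mass of slots of length $s$. Supplies are added and compared pointwise. The {\it capacity} of $\mu$ for a length $x>0$ is
$$\cp(\mu,x)=\sum_{s\in\Sigma}\mu(s)\left\lfloor\frac sx\right\rfloor .$$
It is linear in $\mu$ and non-increasing in $x$. A length is {\it large} if it exceeds $\frac12$, {\it medium} if it is in $(\frac13,\frac12]$, and {\it small} otherwise. We will use the fact that for a positive integer $k$,
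\begin{equation}\label{eq:floor}
\frac sx\geq k\qquad\mbox{implies}\qquad x\left\lfloor\frac sx\right\rfloor\geq\frac k{k+1}\,s .
\end{equation}

For $t=0,1,2,3$, let $\nu_t$ be the supply that remains from $\lambda$ after removing the long slots of all splits $j>t$ and a mass of $1-m_t$ of unit slots. Thus $\nu_t$ consists of a mass of $m_t$ of unit slots, all the short slots, and the long slots of the splits $1\leq j\leq t$.

\begin{lemma}\label{lem:small}
For every $t\in\{0,1,2,3\}$ and every small $x$, we have $x\cdot\cp(\nu_t,x)\geq\frac{1+m_t}3$.
\end{lemma}
\begin{proof}
Let $m=m_t$ and $k=\lfloor1/x\rfloor\geq3$, so $(k+1)x>1$. For $j=1,2,3$, let
$$e_j=\lfloor b_j/x\rfloor+\lfloor(1-b_j)/x\rfloor\geq k-1 .$$
Every short slot has length at least $\frac13\geq x$. Therefore
\begin{equation}\label{eq:cap}
\cp(\nu_t,x)\geq m(k+1)+\sum_{j=1}^tq_je_j,\qquad\mbox{where}\qquad\sum_{j=1}^tq_j=\frac12-m .
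\end{equation}

Assume first that $k\geq4$. We claim that $\sum_{j=1}^tq_je_jx\geq\frac23(\frac12-m)$. By (\ref{eq:cap}), this gives $x\cdot\cp(\nu_t,x)\geq m+\frac23(\frac12-m)=\frac{1+m}3$. If $k\geq5$, then $e_jx\geq\frac{k-1}{k+1}\geq\frac23$ for all $j$. If $k=4$ and $x\geq\frac29$, then $e_jx\geq3x\geq\frac23$ for all $j$. Otherwise $\frac15<x<\frac29$. In this range $e_1\geq2+2$, $e_2\geq3$ and $e_3\geq3+1$, so $e_1x$ and $e_3x$ exceed $\frac45$, and $e_2x$ exceeds $\frac35$. Since $q_1=q_2$ and $\frac12(\frac45+\frac35)>\frac23$, the claim holds for every $t$.

Now let $k=3$, so $2x>b_0$. Let $t'$ be the largest index with $t'\leq t$ and $b_{t'}<2x$, and let $m'=m_{t'}$. The splits with $t'<j\leq t$ have total mass $m'-m$. Each of them has $b_j\geq 2x$, and hence $e_j\geq3$. By (\ref{eq:cap}),
$$\cp(\nu_t,x)\geq4m+2\left(\frac12-m\right)+(m'-m)=1+m+m' .$$
By (\ref{eq:bm}), $x>b_{t'}/2\geq(2-m')/6$. Since $m,m'\leq\frac12$, we get
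$$x\cdot\cp(\nu_t,x)\geq\frac{(2-m')(1+m+m')}6=\frac{1+m}3+\frac{m'(1-m-m')}6\geq\frac{1+m}3 ,$$
as required.
\end{proof}

The next lemma states that the single supply $\lambda$ is sufficient for the contents of every one-dimensional bin.

\begin{lemma}\label{lem:univ}
Let $k$ be a positive integer, and let $y_1,\ldots,y_n$ be positive lengths with sum at most $1/k$. There are supplies $\mu_1,\ldots,\mu_n$ such that $\sum_j\mu_j\leq\lambda/k$, and $\cp(\mu_j,y_j)\geq1$ for every $j$.
\end{lemma}
\begin{proof}
It is enough to consider $k=1$. For larger $k$, we apply this case to $k$ copies of the list, and give each length the average of the supplies of its copies.

We serve the large and medium lengths first, and we let $\nu$ be the supply that remains. Suppose that the small lengths have sum at most $\rho$, where $\rho>0$, and that each of them satisfies $x\cdot\cp(\nu,x)\geq\rho$. Then we finish by giving the supply $(x/\rho)\nu$ to each small length $x$. We verify this condition in three cases.

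{\it Case 1: there is no large length.} Let $h\leq2$ be the number of medium lengths. Each of them receives a mass of $\frac12$ of unit slots. What remains is $\nu_3$ together with a mass of $1-\frac h2$ of unit slots. By Lemma \ref{lem:small} and (\ref{eq:floor}), every small $x$ satisfies
$$x\cdot\cp(\nu,x)\geq\frac13+\frac34\left(1-\frac h2\right)\geq1-\frac h3 .$$
The small lengths have sum at most $1-\frac h3$.

{\it Case 2: there is a large length $a$ and no medium length.} Let $t$ be the largest index with $b_t<a$. We give $a$ the long slots of all splits $j>t$ and a mass of $1-m_t$ of unit slots, so its capacity is $1$ and $\nu=\nu_t$. By (\ref{eq:bm}), the small lengths have sum at most $1-b_t\leq\frac{1+m_t}3$, and Lemma \ref{lem:small} applies.

{\it Case 3: there is a large length $a$ and a medium length $y$.} Here $\frac12<a\leq1-y<\frac23$, and the other lengths have sum at most $1-a-y<\frac16$. The slots of each split $j\in\{1,2,3\}$ are allocated as follows.
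\begin{itemize}
\item If $b_j<a$, both slots go to $y$. It fits into both, since $b_j>1-b_j>1-a\geq y$.
\item If $a\leq b_j\leq1-y$, the long slot goes to $a$ and the short slot goes to $y$.
\item If $b_j>1-y$, the long slot goes to $a$ and the short slot remains.
\end{itemize}
Let $g$ be the total mass of the splits of the second kind, and let $m\geq g$ be the total mass of the splits of the last two kinds. So far $a$ has capacity $m$, and $y$ has capacity at least $2(\frac12-m)+g$. We bring both capacities to at least $1$ by giving unit slots of mass $1-m$ to $a$, and of mass $m-\frac g2$ to $y$. Split $3$ is of the third kind. Hence $\nu$ contains a mass of $\frac g2$ of unit slots and a mass of $\frac15$ of slots of length $\frac13$.

Let $h=\lfloor18(1-a-y)\rfloor\in\{0,1,2\}$. The interval $[a,1-y]$ contains at least $h$ multiples of $\frac1{18}$, and the only such multiples in $(\frac12,\frac23)$ are $b_1$ and $b_2$. Thus $g\geq\frac{3h}{20}$. The sum of the small lengths is below $\rho=\frac{h+1}{18}$, and so is each one of them. For such a length $x$, (\ref{eq:floor}) gives the following lower bounds on $x\cdot\cp(\nu,x)$:
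\begin{align*}
h=0:&\qquad\frac15\cdot\frac13\cdot\frac67=\frac2{35}>\frac1{18},\\
h=1:&\qquad\frac3{40}\cdot\frac9{10}+\frac15\cdot\frac13\cdot\frac34=\frac{47}{400}>\frac19,\\
h=2:&\qquad\frac3{20}\cdot\frac67+\frac15\cdot\frac13\cdot\frac23=\frac{109}{630}>\frac16 .
\end{align*}
In each case the value exceeds $\rho$.
\end{proof}

We pass to $d$ dimensions by following the steps of an offline packing.

\begin{lemma}\label{lem:prod}
Let $J$ be the set of items of one bin, in a packing produced by steps where every item has at most $r$ irregular directions. There are functions $\Lambda_u:\Sigma^d\to[0,\infty)$, for $u\in J$, such that
$$\sum_{u\in J}\Lambda_u(c)\leq\Lambda(c)\ \mbox{ for every } c,\qquad\mbox{and}\qquad\sum_c\Lambda_u(c)\,n(u,c)\geq2^{-r}\ \mbox{ for every } u\in J .$$
\end{lemma}
\begin{proof}
We regard the bin as the initial part, and we denote the sides of a part $P$ by $x_i(P)$. Every part $P$ receives supplies $\mu_{P,1},\ldots,\mu_{P,d}$, and we let $\Lambda_P(c)=\prod_i\mu_{P,i}(c_i)$. The bin receives $\lambda$ in every direction.

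Consider a step applied to $P$. We call it {\it special for $i$} if it is a cut in direction $i$, it uses $i$, and no step leading to $P$ uses $i$. If the step is not special for any direction, each new part $P'$ receives
$$\mu_{P',i}=\frac{x_i(P')}{x_i(P)}\,\mu_{P,i}\qquad\mbox{for all } i .$$
If the step is special for $i$, then all earlier steps scaled the length and the supply in direction $i$ by the same factors, and these factors were unit fractions. Thus $x_i(P)=1/k$ and $\mu_{P,i}=\lambda/k$ for some integer $k$. The lengths of the new parts along axis $i$ have sum at most $1/k$, and we give them the supplies of Lemma \ref{lem:univ} in this direction. In the other directions they keep the supplies of $P$.

In both cases $\sum_{P'}\Lambda_{P'}(c)\leq\Lambda_P(c)$ for every $c$. For a special step this follows from Lemma \ref{lem:univ}. For any other step it holds because the total volume of the new parts is at most the volume of $P$. For an item $u$ whose final part is $P$, let $\Lambda_u=\Lambda_P$. The first claim follows by induction on the number of steps.

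For the second claim, we have $x_i(u)\leq x_i(P)$, and so
$$\sum_c\Lambda_u(c)\,n(u,c)=\prod_{i=1}^d\cp(\mu_{P,i},x_i(u))\geq\prod_{i=1}^d\cp(\mu_{P,i},x_i(P)) .$$
Fix $i$ and let $y=x_i(P)$. At most one step leading to $P$ is special for $i$. If there is such a step, let $\ell$ and $\mu$ be the length and the supply in direction $i$ of the part containing $u$ just after it. Otherwise let $\ell=1$ and $\mu=\lambda$. In both cases $\cp(\mu,\ell)\geq1$, $y\leq\ell$ and $\mu_{P,i}=(y/\ell)\mu$. Since $\lfloor s/y\rfloor\geq\lfloor s/\ell\rfloor\lfloor\ell/y\rfloor$ for every $s$, we get
$$\cp(\mu_{P,i},y)\geq\frac y\ell\left\lfloor\frac\ell y\right\rfloor .$$
The right hand side is at least $\frac12$ by (\ref{eq:floor}). If $i$ is regular for $u$, then $\ell/y$ is an integer and the right hand side is $1$.
\end{proof}

The algorithm does not know these functions. Nevertheless, its loads are within a factor of $O(d)$ of the loads that they define, up to an additive term.

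\begin{lemma}\label{lem:load}
For every $0\leq r\leq d$, we have $\max_cL_c\leq7.7\,d\cdot(2^r\,OPT_r(I)+7^d)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:prod} to every bin of a packing that attains $OPT_r(I)$. For every item $u$ and every type $c$ that is feasible for it, let
$$f(u,c)=\frac{\Lambda_u(c)\,n(u,c)}{\sum_{c'}\Lambda_u(c')\,n(u,c')} .$$
Then $f(u,c)\,w(u,c)\leq2^r\Lambda_u(c)/\Lambda(c)$. Hence $f$ lies in the polytope
$$f\geq0,\qquad\sum_cf(u,c)=1\ \mbox{ for all } u,\qquad\sum_uf(u,c)\,w(u,c)\leq2^r\,OPT_r(I)\ \mbox{ for all } c ,$$
whose variables correspond to the feasible pairs. We round a vertex of this polytope, using the counting argument of \cite{LST}. A vertex has at most $|I|+7^d$ positive coordinates, so at most $7^d$ items are divided among several types. We move these items to the type $(1,\ldots,1)$. This gives an assignment $u\mapsto c^*(u)$ whose loads $L^*_c$ are all at most $Z=2^r\,OPT_r(I)+7^d$.

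The rest is the argument of \cite{Awerbuch}. Let $p=2d$. When $u$ arrives, the algorithm could choose $c=c^*(u)$. Loads never decrease and $z\mapsto z^p$ is convex, so the increase in the sum of the $p$th powers of the loads due to $u$ is at most $(L_c+w(u,c))^p-L_c^p$. The function $z\mapsto(L_c+z)^p-L_c^p$ is convex and vanishes at $0$, so it is superadditive. Summing over all items gives
$$\sum_cL_c^p\leq\sum_c\left((L_c+L_c^*)^p-L_c^p\right).$$
Thus $2^{1/p}\|L\|_p\leq\|L+L^*\|_p\leq\|L\|_p+\|L^*\|_p$. We have $2^{1/p}-1\geq\frac{\ln2}p$ and $\|L^*\|_p\leq7^{d/p}Z=\sqrt7\,Z$. Therefore $\max_cL_c\leq\|L\|_p\leq\frac{2\sqrt7}{\ln2}\,dZ\leq7.7\,dZ$.
\end{proof}

Since $1.65\cdot7.7<13$, Lemmas \ref{lem:cost} and \ref{lem:load} prove our main result.

\begin{theorem}\label{thm:upper}
The deterministic online algorithm $ALG$ fixes the position of every item on arrival and produces staged packings. For every input $I$ and every $0\leq r\leq d$,
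$$ALG(I)\leq2^r\cdot13d\cdot\left(\frac32\right)^dOPT_r(I)+C',$$
where $C'$ depends only on $d$. In particular, its asymptotic competitive ratio with respect to $OPT_{st}$ is at most $13d\cdot(3/2)^d$.
\end{theorem}

\section{Lower bound}

We define a random input, whose distribution does not depend on the algorithm. Directions $1,\ldots,d-1$ are called {\it horizontal}, and the side in direction $d$ is called the {\it height}. Let $N\geq1$ and $K\geq3$ be integers, and let $0<\eps<1$. Let $T=2^{d-1}$, and let $S_1,\ldots,S_T$ be all the subsets of $\{1,\ldots,d-1\}$, in any order.

The input has $T$ batches. Batch $j$ consists of $N/h_j$ items of height
$$h_j=K^{2(j-T)-1}.$$
Thus $h_{j+1}=K^2h_j$, and $1/(Kh_j)$ is an integer. An item of batch $j$ is {\it narrow} in the directions of $S_j$, and {\it wide} in the other horizontal directions.

For every horizontal direction $i$ we maintain an open interval, which is initially $(0,\frac16)$. Let $t_i$ be its current midpoint. The side of the next item in direction $i$ is $\frac12-t_i$ if the item is narrow there, and $\frac12+t_i$ if it is wide. After the item is presented, it is declared {\it bad} with probability $\eps$ and {\it good} otherwise, independently of all earlier choices. Then every interval is halved. In direction $i$ we keep the upper half if the item is good and wide, or bad and narrow. In the other two cases we keep the lower half.

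The rule for bad items ensures the following property.

\begin{lemma}\label{lem:bad}
Let $u$ be a bad item, let $v$ be a later item, and let $i$ be a horizontal direction in which at least one of them is wide. Then $x_i(u)+x_i(v)>1$.
\end{lemma}
\begin{proof}
This is clear if both are wide. Let $t$ and $t'$ be the midpoints used for $u$ and $v$. If $u$ is narrow and $v$ is wide, then $t'>t$ and the sum is $1-t+t'$. If $u$ is wide and $v$ is narrow, then $t'<t$ and the sum is $1+t-t'$.
\end{proof}

The rule for good items allows an offline solution to pack them together.

\begin{lemma}\label{lem:opt}
Every possible input $I$ has $OPT(I)\geq N$. The expected number of bins in an optimal $d$-stage packing is at most $(1+\eps T)N+T$.
\end{lemma}
\begin{proof}
The items of the batch with $S_j=\emptyset$ are wide in all horizontal directions, so they can share a bin only one above another. Their total height is $N$, which proves the first claim.

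Let $\theta_i$ be a point of the final interval of direction $i$. A good item that is wide in this direction has side below $\frac12+\theta_i$, and a good item that is narrow has side below $\frac12-\theta_i$. Take $N$ bins, and cut them in the directions $i=1,\ldots,d-1$, in this order, into lengths $\frac12+\theta_i$ and $\frac12-\theta_i$. In every bin this creates one column of height $1$ for each set $S_j$. A cut in direction $d$ divides this column into $1/h_j$ parts, and each of them can hold any good item of batch $j$. So all good items are packed.

The bad items of batch $j$ are stacked in separate bins, $1/h_j$ in each bin. Their expected number is $\eps N/h_j$, so they need at most $\eps N+1$ bins in expectation.
\end{proof}

Fix a deterministic online algorithm, and let $X$ be the number of bins that it uses. We give each item of batch $j$ the weight $h_j2^{-|S_j|}$. The total weight is
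\begin{equation}\label{eq:total}
N\sum_{j=1}^T2^{-|S_j|}=N\left(\frac32\right)^{d-1}.
\end{equation}

By the {\it projection} of a packed item on an axis we mean the open interval that its interior occupies on this axis. Let $u$ be an item of batch $j$, and let $i\in S_j$. Since $x_i(u)>\frac13$, the projection of $u$ on axis $i$ contains $\frac13$ or $\frac23$. Let $z_i(u)$ be the smallest of these two points that it contains. Let $\beta(u)\in[0,1)$ be the lower endpoint of the projection of $u$ on axis $d$.

Two items of batch $j$ are in the same {\it bucket} if they are in the same bin, they have the same values $z_i$ for all $i\in S_j$, and they have the same value of $\lfloor\beta/(Kh_j)\rfloor$. A bin has at most $2^{|S_j|}/(Kh_j)$ buckets of batch $j$. An item is {\it shielded} if its bucket contains an earlier bad item, and it is {\it exposed} otherwise.

\begin{lemma}\label{lem:exposed}
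The expected total weight of the exposed items is at most $\frac T{\eps K}\,\mathbb E[X]$.
\end{lemma}
\begin{proof}
The size and the position of an item are determined by the random choices for earlier items. Therefore, whether the item is exposed is independent of whether it is bad. Every bucket has at most one item that is both exposed and bad. If $Y_j$ is the number of exposed items of batch $j$, we get
$$\eps\,\mathbb E[Y_j]\leq\frac{2^{|S_j|}}{Kh_j}\,\mathbb E[X].$$
Multiplying by $h_j2^{-|S_j|}/\eps$ and summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:shielded}
The total weight of the shielded items in any one bin is at most $\frac K{K-2}$.
\end{lemma}
\begin{proof}
Fix a bin and a point $z\in\{\frac13,\frac23\}^{d-1}$. An item $u$ of batch $j$ {\it agrees} with $z$ if $z_i(u)=z_i$ for all $i\in S_j$. The {\it core} of $u$ is its projection on axis $d$, shortened by $h_j/K$ at each end. We claim that any two shielded items $u$ and $v$ of this bin that agree with $z$ have disjoint cores.

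Assume first that they belong to the same batch. In every horizontal direction $i$, either both are wide or both projections contain $z_i$. All their horizontal projections therefore intersect, so their projections on axis $d$ are disjoint.

Next, let $u$ belong to batch $j$, and let $v$ belong to batch $j'>j$. Let $u'$ be a bad item in the bucket of $u$. It agrees with $z$, and it arrives before $v$. In a direction $i$ where $u'$ and $v$ are both narrow, both of their projections contain $z_i$. In every other horizontal direction, their projections intersect by Lemma \ref{lem:bad}. Hence the projections of $u'$ and $v$ on axis $d$ are disjoint. The projection of $u$ on this axis is that of $u'$, shifted by less than $Kh_j\leq h_{j'}/K$. It is therefore disjoint from the core of $v$, and the claim follows.

The length of a core is $1-\frac2K$ times the height of the item. Thus the shielded items that agree with $z$ have total height at most $\frac K{K-2}$. An item of batch $j$ agrees with a fraction $2^{-|S_j|}$ of the points $z$, so averaging over $z$ completes the proof.
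\end{proof}

We can now combine these estimates.

\begin{theorem}\label{thm:lower}
Let $d\geq2$. Every deterministic or randomized online algorithm that fixes the positions of items on arrival has asymptotic competitive ratio at least $(3/2)^{d-1}$ with respect to optimal $d$-stage packings. The same holds with respect to $OPT_{st}$, to every $OPT_r$, and to $OPT$.
\end{theorem}
\begin{proof}
By (\ref{eq:total}) and Lemmas \ref{lem:exposed} and \ref{lem:shielded}, every deterministic algorithm satisfies
$$N\left(\frac32\right)^{d-1}\leq\left(\frac K{K-2}+\frac T{\eps K}\right)\mathbb E[X].$$
This extends to a randomized algorithm $A$ by averaging over its random choices. Let $B$ be one of the benchmarks in the statement, and let $R$ be larger than the asymptotic competitive ratio of $A$ with respect to $B$. By Lemma \ref{lem:opt}, every possible input has $B(I)\geq N$, and $\mathbb E[B(I)]\leq(1+\eps T)N+T$. For sufficiently large $N$, every possible input therefore satisfies $A(I)\leq R\cdot B(I)$, and so
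$$N\left(\frac32\right)^{d-1}\leq\left(\frac K{K-2}+\frac T{\eps K}\right)\cdot R\cdot\big((1+\eps T)N+T\big).$$
Divide by $N$, and let $N\to\infty$, then $K\to\infty$, and then $\eps\to0$. This gives $R\geq(3/2)^{d-1}$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine the growth rate.

\begin{corollary}
Consider online packing of oriented $d$-dimensional boxes, with positions fixed on arrival. The optimal asymptotic competitive ratio with respect to $OPT_{st}$ is between $(3/2)^{d-1}$ and $13d\cdot(3/2)^d$. This holds for deterministic and for randomized algorithms, whether or not their own packings are required to be staged. For $r=o(d)$, the optimal ratio with respect to $OPT_r$ is $(3/2)^{d+o(d)}$.
\end{corollary}

\end{document}
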